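\documentclass[aps,pre,showkeys,square,numbers,amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}

\def\Tr{\mathrm{Tr}\,}
\def\perm{\mathrm{perm}}
\def\Pf{\mathrm{Pf}}
\def\Sol{\mathrm{Sol}}
\def\Perm{\mathsf{Perm}}
\def\Q{{\mathbb Q}}
\def\i{\mathrm{i}}
\def\eop{\hfill$\Box$}

\begin{document}

\title{Nonlinear random matrix statistics, monodromy and a complexity dichotomy at rational Dyson index}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study averages of permanents $\perm(\psi_i(T_j))$ over the eigenvalues of the Gaussian, Laguerre and Jacobi ensembles, at a fixed rational Dyson index $\beta>0$. The input, of size $n$, consists of the matrix size, the parameters of the weight and $M$ polynomials $\psi_i$ with rational coefficients; the other $\psi_i$ equal $1$. For $\beta=1,2,4$ the exact average is computable in time $2^Mn^{O(1)}$. We prove that for every other rational $\beta$ the problem is $\#W[1]$-hard in the parameter $M$. Under the Exponential Time Hypothesis it then has no algorithm of cost $f(M)n^{o(M/\log M)}$, while $n^{O(M)}$ always suffices. The proof encodes constraint satisfaction problems in the monodromy of the Vandermonde factor and combines this with the duality $\beta\leftrightarrow4/\beta$.
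\end{abstract}
\keywords{Random matrix, nonlinear statistics, permanent, Dyson index, monodromy, Jack polynomials, parameterized complexity.}
\maketitle

\section{Introduction}

The eigenvalues $T_1,\dots,T_N$ of a classical random matrix ensemble have the joint density
\begin{equation}\label{jpd}
P(T)=\frac1{Z_\omega(\beta,N)}\,|\Delta(T)|^\beta\prod_{i=1}^N\omega(T_i),\qquad \Delta(T)=\prod_{i<j}(T_j-T_i),
\end{equation}
where the weight belongs to one of three families:
\begin{align}
\omega(x)&=e^{-x^2/2}, & x&\in\mathbb R &&\mbox{(Gaussian)},\\
\omega(x)&=x^{\alpha-1}e^{-x}, & x&>0 &&\mbox{(Laguerre)},\\
\omega(x)&=x^{\alpha-1}(1-x)^{\gamma-1}, & 0&<x<1 &&\mbox{(Jacobi)}.
\end{align}
Dyson's symmetry classes correspond to $\beta=1,2,4$, but \eqref{jpd} makes sense for all $\beta>0$. We write $\theta=\beta/2$ throughout. The transmission eigenvalues of a chaotic cavity with $N_1$ and $N_2$ channels follow the Jacobi law with $\gamma=1$ and $\alpha=\theta(|N_1-N_2|+1)$.

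Motivated by this application \cite{savin}, Luque and Vivo \cite{LV} studied the permanent of $\mathbf\Psi=(\psi_i(T_j))_{1\le i,j\le N}$ as a general \emph{nonlinear} statistic. If $\psi_i=1$ for $i>M$, then
\begin{equation}\label{avg}
\frac1{N!}\langle\perm\,\mathbf\Psi\rangle=\langle\psi_1(T_1)\cdots\psi_M(T_M)\rangle .
\end{equation}
Up to normalization, this is the $M$-point correlation function integrated against $M$ test functions. They gave two ways to evaluate it. The first is a hyperdeterminant formula for arbitrary $\psi_i$ at $\beta=2$. The second is a Jack expansion for monomials in the cavity ensemble. It treats the different values of $\beta$ alike, but it runs over the partitions of the total degree, so it is expensive for high degrees even when $M$ is small.

This leaves a question open: \emph{how expensive is \eqref{avg} when there are few nontrivial rows of high degree, and does the answer depend on $\beta$?}

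To make it precise, fix one of the three families and a rational $\beta>0$. The problem $\Perm_\beta$ has as input:
\begin{enumerate}
\item integers $1\le M\le N$, written in unary;
\item polynomials $\psi_1,\dots,\psi_M\in\Q[x]$, given by their full lists of coefficients;
\item positive rational parameters $\alpha,\gamma$, when the weight has them.
\end{enumerate}
The output is the exact value of \eqref{avg}, which is a rational number. We denote the length of the input by $n$.

A problem is \emph{fixed-parameter tractable} in $M$ if it can be solved in time $f(M)n^{O(1)}$, with $f$ computable and an exponent independent of $M$. It is $\#W[1]$-\emph{hard} if counting the $k$-cliques of a graph reduces to it in the parameterized sense. Under the Exponential Time Hypothesis (ETH), no problem has both properties; see Appendix \ref{AppA}.

\begin{theorem}\label{thmM}
Fix one of the three families and a rational $\beta>0$.
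\begin{enumerate}
\item[(a)] $\Perm_\beta$ can be solved in time $n^{O(M)}$.
\item[(b)] If $\beta\in\{1,2,4\}$, it can be solved in time $2^Mn^{O(1)}$.
\item[(c)] If $\beta\notin\{1,2,4\}$, it is $\#W[1]$-hard in the parameter $M$. Under ETH it cannot be solved in time $f(M)n^{o(M/\log M)}$ for any computable $f$. Both statements remain true if the parameters are restricted to the cavity values $\gamma=1$, $\alpha\in\{\theta,2\theta,3\theta,\dots\}$.
\end{enumerate}
\end{theorem}

If the parameter is the matrix size, the boundary lies elsewhere.

\begin{theorem}\label{thmN}
In the same setting, $\Perm_\beta$ is fixed-parameter tractable in $N$ if $\beta$ is an integer. If $\beta$ is not an integer, both lower bounds of Theorem \ref{thmM}(c) hold already for $M=N$, and for any fixed positive rational $\alpha,\gamma$.
\end{theorem}

\begin{corollary}\label{corlin}
In the same setting, the moment $\langle(\sum_j\psi(T_j))^M\rangle$ of a linear statistic with $\psi\in\Q[x]$ can be computed in polynomial time if $\beta\in\{1,2,4\}$. For every other rational $\beta>0$ it obeys both lower bounds of Theorem \ref{thmM}(c).
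\end{corollary}

The algorithms are assembled from classical formulas, and the lower bounds are the contribution of this paper. They come from the following mechanism. When one eigenvalue is continued analytically around another, the density \eqref{jpd} acquires the phase $e^{2\pi\i\beta}$. We show that polynomial test functions of moderate degree can detect this phase, and that any phase other than $1$ lets one eigenvalue impose an arbitrary constraint on two others. By duality, the phase $e^{2\pi\i(4/\beta)}$ serves equally well. Both phases are trivial exactly when $\beta$ and $4/\beta$ are integers, that is, for $\beta=1,2,4$.

Earlier work on these averages has concentrated on formulas and asymptotics. See \cite{KSS,CDLV} for chaotic cavities, \cite{MOPS,FLD,MRW,ruzza} for symmetric function expansions at general $\beta$, and \cite{LT,sinclair} for hyperdeterminants and hyperpfaffians at special integer $\beta$. Hardness is known for the permanent \cite{valiant} and for the evaluation of monomial symmetric polynomials \cite{CLS,BCDJ}, but these results involve no averaging and no Dyson index. We know of no earlier parameterized lower bound for \eqref{avg}.

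Several ingredients are borrowed. The monodromy of Selberg-type integrands is classical \cite{DF,FR}, and the idea of computing with braiding comes from the theory of anyons \cite{kitaev}. The duality is known \cite{DE06,DP}. Reaching hard parameter values by interpolation is a standard device \cite{JVW}. The combinatorial lower bounds from which we start are those of Flum and Grohe \cite{FG} and of Marx \cite{marx}.

Section \ref{upper} contains the algorithms. Section \ref{mono} proves the lower bounds for non-integer $\beta$, and section \ref{dual} transfers them to the remaining integers. Section \ref{concl} lists what is left open. The appendices recall the facts from complexity theory (\ref{AppA}), prove two approximation lemmas (\ref{AppB}, \ref{AppC}) and derive the duality in the form we need (\ref{AppD}).

\section{Efficient formulas for averages of permanents}\label{upper}

Write $\Tr\phi=\sum_j\phi(T_j)$ and $N^{\underline M}=N(N-1)\cdots(N-M+1)$. We rely on three known facts.

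\begin{itemize}
\item The Binet--Minc identity and its inverse \cite{minc}. With $\pi=\{S_1,\dots,S_m\}$ running over the set partitions of $\{1,\dots,M\}$ and $\psi_S=\prod_{i\in S}\psi_i$,
\begin{align}
N^{\underline M}\Big\langle\prod_{i=1}^M\psi_i(T_i)\Big\rangle&=\sum_\pi\Big\langle\prod_{l=1}^m(-1)^{|S_l|-1}(|S_l|-1)!\ \Tr\psi_{S_l}\Big\rangle,\label{BM}\\
\Big\langle\prod_{i=1}^M\Tr\psi_i\Big\rangle&=\sum_\pi N^{\underline m}\Big\langle\prod_{l=1}^m\psi_{S_l}(T_l)\Big\rangle.\label{BMinv}
\end{align}
Each sum has at most $M^M$ terms.

\item The tridiagonal models \cite{DE02,KN}. The law \eqref{jpd} is that of the spectrum of a symmetric tridiagonal matrix with diagonal entries $A_j$ and squared off-diagonal entries $B_j$. These are built from independent variables $y_1,\dots,y_{2N-1}$. Put $\theta_j=\theta(N-j)$. In the Gaussian case $A_j=y_{2j-1}$ is standard normal and $B_j=y_{2j}\sim\mathrm{Gamma}(\theta_j)$. In the other cases $A_j=z_{2j-2}+z_{2j-1}$ and $B_j=z_{2j-1}z_{2j}$, where $y_0=z_0=0$ and
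\begin{align*}
z_i&=y_i, & y_{2j-1}&\sim\mathrm{Gamma}(\alpha+\theta_j), & y_{2j}&\sim\mathrm{Gamma}(\theta_j) &&\mbox{(Laguerre)},\\
z_i&=(1-y_{i-1})y_i, & y_{2j-1}&\sim\mathrm{Beta}(\alpha+\theta_j,\gamma+\theta_j), & y_{2j}&\sim\mathrm{Beta}(\theta_j,\alpha+\gamma+\theta_{j+1}) &&\mbox{(Jacobi)}.
\end{align*}

\item The formulas of Heine and de Bruijn \cite{debruijn,mehta}. For $\beta=1,2,4$ one has $\langle\prod_j\phi(T_j)\rangle=\mathcal D_\beta(\phi)/\mathcal D_\beta(1)$, where
\begin{gather*}
\mathcal D_2(\phi)=\det\Big(\int x^{i+j}\phi\,\omega\,dx\Big)_{0\le i,j<N},\qquad
\mathcal D_4(\phi)=\Pf\Big((j-i)\int x^{i+j-1}\phi\,\omega\,dx\Big)_{0\le i,j<2N},\\
\mathcal D_1(\phi)=\Pf\Big(\iint|y-x|\,\frac{x^iy^j-x^jy^i}{y-x}\,(\phi\omega)(x)(\phi\omega)(y)\,dx\,dy\Big)_{0\le i,j<N}.
\end{gather*}
For odd $N$, the last matrix is bordered by the integrals $\int x^i\phi\,\omega\,dx$.
\end{itemize}

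\subsection{Arbitrary $\beta$}

We prove Theorem \ref{thmM}(a). By \eqref{BM} and multilinearity, it suffices to compute $\langle\prod_{i=1}^m\Tr x^{r_i}\rangle$ for $m\le M$ and $1\le r_i\le n$.

Let $\Pi_j(t)=\det(1-t\mathbf H_j)$, where $\mathbf H_j$ is the upper $j\times j$ corner of the tridiagonal matrix. Then
\begin{equation}
\Pi_j=(1-tA_j)\Pi_{j-1}-t^2B_{j-1}\Pi_{j-2},\qquad \Pi_N(t)^{g}=\exp\Big(-g\sum_{r\ge1}\frac{t^r}{r}\Tr x^r\Big).
\end{equation}
The coefficient of $\prod_it_i^{r_i}$ in $\langle\prod_i\Pi_N(t_i)^{g_i}\rangle$ is a polynomial of degree at most $r_i$ in $g_i$. Its coefficient of $g_1\cdots g_m$ is the required average times $\prod_i(-1/r_i)$. By interpolation, only integers $0\le g_i\le n$ are needed.

For such exponents, consider the vector of the products $\prod_i\Pi_j(t_i)^{c_i}\Pi_{j-1}(t_i)^{g_i-c_i}$ with $0\le c_i\le g_i$. It has at most $(n+1)^M$ entries and obeys a linear recursion in $j$, whose $j$th step involves only $y_{2j-4},\dots,y_{2j-1}$. We run the recursion and average over each $y_i$ after its last occurrence. At every stage the entries are polynomials of degree $n^{O(1)}$ in at most $M+4$ variables, with rational coefficients of $n^{O(1)}$ bits. The total time is $n^{O(M)}$. \eop

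\subsection{Dyson's classes and the other integers}

For $\beta=1,2,4$ and $\phi\in\Q[x]$, the ratio $\mathcal D_\beta(\phi)/\mathcal D_\beta(1)$ can be computed in polynomial time. Indeed, up to constants that cancel in the ratio, the matrix entries are averages of polynomials in ensembles of size $1$ or $2$. Part (a) computes them with $M\le2$. Inclusion and exclusion, as in Ryser's formula \cite{minc}, gives
\begin{equation}\label{ryser}
\boxed{N^{\underline M}\Big\langle\prod_{i=1}^M\psi_i(T_i)\Big\rangle=\sum_{S\subseteq\{1,\dots,M\}}(-1)^{M-|S|}\,[t^M]\,\frac{\mathcal D_\beta\big(1+t\sum_{i\in S}\psi_i\big)}{\mathcal D_\beta(1)}}
\end{equation}
The coefficient of $t^M$ is found by interpolation. This proves Theorem \ref{thmM}(b).

Now let $\beta$ be any positive integer, and let $\beta_0\in\{1,2\}$ have the same parity. Then $\Delta^{\beta-\beta_0}$ is a polynomial, and $\langle h\rangle_\beta=\langle h\Delta^{\beta-\beta_0}\rangle_{\beta_0}/\langle\Delta^{\beta-\beta_0}\rangle_{\beta_0}$. Expanding $\Delta^{\beta-\beta_0}$ into monomials and applying \eqref{ryser} with $N$ rows takes time $f(N)n^{O(1)}$. This is the first assertion of Theorem \ref{thmN}. \eop

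\begin{Example}
Let $\beta$ be even, $M=N$, and let $U$ be a rational $N\times N$ matrix. Choose $\psi_i$ of degree at most $\beta(N-1)$ with $\int x^j\psi_i\,\omega\big/\int\omega=\sum_lU_{il}\,l^j$ for $0\le j\le\beta(N-1)$. Then \eqref{avg} is $\perm\,U$ times a nonzero constant independent of $U$. So $\Perm_2$ and $\Perm_6$ are both $\#P$-hard \cite{valiant}. It takes the parameter $M$ to tell them apart.
\end{Example}

\section{Monodromy formula for non-integer $\beta$}\label{mono}

A \emph{constraint system} $\mathcal C$ consists of a graph $(V,E)$, an alphabet $\Sigma=\{0,\dots,s-1\}$, and a set $C_e\subseteq\Sigma^2$ for each edge $e=uv$, whose ends are taken in a fixed order. We always assume that every vertex has degree $1$, $2$ or $3$. Let $\Sol(\mathcal C)$ be the number of assignments $(\sigma_v)\in\Sigma^V$ with $(\sigma_u,\sigma_v)\in C_e$ for all $e=uv$.

Put $k=|V|$. We call a quantity \emph{tame} if it is at most $f(k)s^{C}$, where $f$ is computable and $C$ does not depend on $\mathcal C$.

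\begin{proposition}\label{propmono}
Fix a non-integer rational $\beta>0$ and a classical weight with rational parameters. Then $\Sol(\mathcal C)$ can be computed in tame time from values of $\Perm_\beta$ with $M=N=|V|+|E|\le5k/2$.
\end{proposition}

By Appendix \ref{AppA}, this gives the second assertion of Theorem \ref{thmN}. Taking $\alpha=\theta$ and $\gamma=1$, it also gives Theorem \ref{thmM}(c) for non-integer $\beta$.

The proof needs three tools.

\medskip\noindent{\bf A bounded version of the ensemble.} Define a probability measure $\nu$ on $[-1,1]$ and a cut-off $\chi$ on $[-1,1]^M$ as follows.
\begin{itemize}
\item Jacobi: $\nu$ is the normalized weight, and $\chi=1$.
\item Laguerre: $d\nu=\alpha x^{\alpha-1}dx$ on $[0,1]$, and $\chi$ is the indicator of $\sum x_i\le1$.
\item Gaussian: $d\nu=dx/2$, and $\chi$ is the indicator of $\sum x_i^2\le1$.
\end{itemize}
In each case $\chi=1$ on $[0,1/M]^M$, and $\nu$ has explicit rational moments. Put
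\begin{equation}
I(h)=\int h(x)\,|\Delta(x)|^\beta\chi(x)\,d\nu(x_1)\cdots d\nu(x_M).
\end{equation}
For $N=M$ the Jacobi case gives $I(h)/I(1)=\langle h\rangle$. In the other cases, let $h$ be homogeneous of degree $d$. Integrating out the radial variable gives
\begin{equation}
\frac{I(h)}{I(1)}=\frac{\langle h\rangle}{\big(1+M\alpha+\beta\binom M2\big)_d}\quad\mbox{(Laguerre)},\qquad
\frac{I(h)}{I(1)}=\frac{\langle h\rangle}{2^{d/2}\big(1+\frac M2+\theta\binom M2\big)_{d/2}}\quad\mbox{(Gaussian)}.
\end{equation}
Here $(x)_d$ is the rising factorial, and both Gaussian averages vanish for odd $d$. The averages of the homogeneous components of $\prod_i\psi_i$ are the coefficients of the polynomial $t\mapsto\langle\prod_i\psi_i(tT_i)\rangle$. Hence $I(\prod_i\psi_i)/I(1)$ follows from polynomially many values of $\Perm_\beta$. Coefficients in $\Q(\i)$ cost a further factor $2^M$, by multilinearity.

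\medskip\noindent{\bf Continuation by finitely many derivatives.} A \emph{chain} is a sequence of discs $\mathbb D(z_t,r_t)$, $0\le t\le J$, with $z_t\in\Q(\i)$, $|z_{t+1}-z_t|\le r_t/4$ and $r_{t+1}\le2r_t$. A \emph{function on the chain} is a family $g=(g_t)$, where $g_t$ is holomorphic on the $t$th disc and $g_t=g_{t+1}$ near $z_{t+1}$. Its norm is $\|g\|=\max_t\sup|g_t|$.

\begin{lemma}\label{lemchain}
Given a chain and an integer $D\ge1$, there are $c_m\in\Q(\i)$, $0\le m<3^J(D+2)$, such that the functional $\ell(g)=\sum_mc_m\,g_0^{(m)}(z_0)/m!$ satisfies
\[
|\ell(g)-g_J(z_J)|\le2^{-D}\|g\|
\]
for every function $g$ on the chain. They can be computed in time polynomial in $3^JD$ and the bit size of the centres.
\end{lemma}

\medskip\noindent{\bf Derivatives from polynomial test functions.}

\begin{lemma}\label{lemneedle}
Let $\delta,w\in(0,1)$ be rational and let $m_*,D\ge1$ be integers. Let $\mathcal B$ be a finite set of rationals such that $\nu$ has density at least $w$ on $[b-\delta,b+\delta]$ for all $b\in\mathcal B$. There are polynomials $\psi_{b,m}\in\Q[x]$, for $b\in\mathcal B$ and $0\le m\le m_*$, with the following property.

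Let $F$ be measurable on $[-1,1]^M$ with $|F|\le2^{\beta M^2}$, and let $b_1,\dots,b_M\in\mathcal B$. Suppose that on the real points of $\prod_i\mathbb D(b_i,\delta)$, $F$ agrees with a function that is holomorphic and bounded by $1$ on this polydisc. Then, for all $m_1,\dots,m_M\le m_*$,
\[
\Big|\int F(x)\prod_i\psi_{b_i,m_i}(x_i)\,d\nu(x_i)-\Big(\prod_i\frac{\partial_i^{m_i}}{m_i!}\Big)F(b_1,\dots,b_M)\Big|\le2^{-D}.
\]
The polynomials can be computed in time polynomial in $2^M$, $1/\delta$, $m_*$, $D$ and the bit size of $\delta,w,\mathcal B$.
\end{lemma}

The lemmas are proved in Appendices \ref{AppB} and \ref{AppC}.

\subsection{Eigenvalues as variables and constraints}

We use one eigenvalue, called a \emph{particle}, for each $p\in V\cup E$. Give the particles distinct rational \emph{homes} $a_p\in(0,1/(4M))$. Each edge meets at most four others, so we can colour the edges with colours $1,\dots,5$ in such a way that edges of one colour share no vertex.

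For each $e=uv$ choose a simple polygonal arc $\mathcal A_e$ in $|z|<1/4$, with corners in $\Q(\i)$. It runs from $a_u$ through $a_e$ to $a_v$ and contains no other home. We require arcs of the same colour to be disjoint. They can be drawn one after another, because a disc stays connected when finitely many disjoint simple polygonal arcs and points are removed from its interior. An exhaustive search finds them in a time depending only on the graph.

Let $\mathcal A_{e,v}$ be the part of $\mathcal A_e$ from $a_e$ to $a_v$. Choose a rational $\rho>0$ such that $10\rho$ is smaller than each of the following:
\begin{itemize}
\item the distances between homes, and from the homes to $0$ and $1/M$;
\item the distances between arcs of the same colour;
\item the distance from each $\mathcal A_{e,v}$ to each home other than $a_e,a_v$.
\end{itemize}
So far nothing depends on $s$. The values of the variable $v$ are now represented by the \emph{sites}
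\[
b_{v,\sigma}=a_v+\rho\sigma/s,\qquad\sigma\in\Sigma .
\]

For $v\in e$ and $\sigma\in\Sigma$, define a loop $\Lambda_{e,v,\sigma}$ based at $a_e$ by five moves.
\begin{enumerate}
\item Follow $\mathcal A_{e,v}$ until it first meets the square of half-side $2\rho$ centred at $a_v$. All squares have sides parallel to the axes.
\item Follow the boundary of this square to $b_{v,\sigma}+2\i\rho$.
\item Descend vertically to $b_{v,\sigma}+\i\rho/(2s)$.
\item Go once counterclockwise around the square of half-side $\rho/(2s)$ centred at $b_{v,\sigma}$.
\item Retrace the first three moves.
\end{enumerate}
This loop has winding number $1$ around $b_{v,\sigma}$. It has winding number $0$ around all other sites and around the homes of all other edges.

Assign to each particle a formal sum of paths:
\begin{equation}\label{sums}
\mathbf\Gamma_v=\sum_{\sigma\in\Sigma}[\,b_{v,\sigma}\to a_v\,],\qquad
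\mathbf\Gamma_e=\sum_{(\sigma,\tau)\in C_e}(\Lambda_{e,u,\sigma}-1)(\Lambda_{e,v,\tau}-1).
\end{equation}
The brackets denote real segments, products are concatenations, and $1$ is the constant loop at $a_e$.

Given one path for each particle, start from the function $|\Delta|^\beta$ near the initial points, which are real and distinct. Continue it analytically by moving the edge particles one at a time, and then the vertex particles. Extend the final value multilinearly to the sums \eqref{sums}, and call the result $F_{\mathbf\Gamma}$.

To evaluate it, put $q=e^{2\pi\i\beta}$ and suppose that each vertex particle $v$ starts at $b_{v,\sigma_v}$. The loop $\Lambda_{e,v,\tau}$ multiplies the function by $q$ if $\tau=\sigma_v$, and by $1$ otherwise. Hence $\mathbf\Gamma_e$ multiplies it by $(q-1)^2$ if $(\sigma_u,\sigma_v)\in C_e$, and by $0$ otherwise. The vertex particles then go home without meeting any other particle. Summing over the assignments gives
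\begin{equation}\label{monodromy}
\boxed{F_{\mathbf\Gamma}=K\cdot\Sol(\mathcal C),\qquad K=\big(e^{2\pi\i\beta}-1\big)^{2|E|}\,|\Delta(a)|^\beta}
\end{equation}
The constant $K$ is nonzero because $\beta$ is not an integer. It remains to realize $F_{\mathbf\Gamma}$, up to a small error, as an integral against polynomials of tame size.

\subsection{From paths to derivatives}

Let $\mathcal Z$ be the set of all sites, and put
\[
\delta=\frac{\rho}{8s},\qquad r(z)=\tfrac12\min\{\rho,\mathrm{dist}(z,\mathcal Z)\}.
\]
Cover each loop in \eqref{sums} by a chain with radii $r(z_t)$, whose centres follow the loop and include its corners. The condition $r_{t+1}\le2r_t$ holds because $r$ is $\frac12$-Lipschitz.

We count the steps. During moves 1 and 2 we have $r=\rho/2$, so their number of steps depends only on the graph. During move 3, at height $y$, we have $r\ge y/4$, so $O(\log 2s)$ steps in geometric progression suffice. Move 4 takes $O(1)$ steps. Thus $J\le f(k)+C\log s$ with an absolute constant $C$, and \emph{$3^J$ is tame}. The centres can be taken of tame bit size. For a segment $[\,b_{v,\sigma}\to a_v\,]$, use the chain of two discs of radius $4\rho$ centred at its ends.

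Divide the particles into six classes: the edges of colour $c$ form class $c\le5$, and the vertices form class $6$. The choice of $\rho$ ensures the following.
\begin{enumerate}
\item[(i)] Discs belonging to different particles of one class are disjoint. Indeed, those of $e$ lie within $4\rho$ of $\mathcal A_e$, and those of $v$ lie within $5\rho$ of $a_v$.
\item[(ii)] The discs of an edge stay at distance at least $\rho/(4s)>\delta$ from $\mathcal Z$. The discs of any particle avoid $\mathbb D(a_{e},\delta)$ for every edge $e$ other than that particle.
\item[(iii)] All discs lie in $|z|<1/2$. Since $\beta$ is real, every branch of the continued function has modulus $|\Delta|^\beta\le1$ there.
\end{enumerate}
Paths of different classes may cross. For this reason we treat the classes one at a time, with different precisions.

For a functional $\ell$ as in Lemma \ref{lemchain}, put $\|\ell\|=\sum_m|c_m|\delta^{-m}$. By Cauchy's estimate, $|\ell(g)|\le\|\ell\|\sup_{\mathbb D(z_0,\delta)}|g|$. Fix a tame integer $D$. For $c=6,5,\dots,1$ in this order, apply Lemma \ref{lemchain} to all paths of class $c$ with precision
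\[
D_c=D+M\lceil\log_2G_c\rceil .
\]
Here $G_c\ge1$ bounds the norms of the functionals already constructed for the classes above $c$. Each stage takes tame time if the previous ones do, so $\log G_c$ and $D_c$ are tame. There are only six stages, so the exponent of $s$ stays independent of $k$.

Replace each path in \eqref{sums} by its functional, and call the resulting sums $\ell_p$. We claim that
\begin{equation}\label{err}
\Big|\Big(\bigotimes_p\ell_p\Big)|\Delta|^\beta-F_{\mathbf\Gamma}\Big|\le6\,(4s^2)^M\,2^{M-D}.
\end{equation}

There are at most $(4s^2)^M$ ways to select one term for each particle; fix one. For $c=1,\dots,6$ in turn, we replace the functionals of class $c$ by exact continuation. Just before step $c$, the particles of the earlier classes are at home. The function of the remaining variables is then the original one times a power of $q$.

Let the particles of the later classes vary in the discs of radius $\delta$ about their initial points. By (i) and (ii), no two particles meet as those of class $c$ range over their discs. The function therefore continues to the product of their chains. The continuation does not depend on the order of the steps, because the four polydiscs obtained by advancing in two coordinates are convex and have a common point. By (iii) it is bounded by $1$.

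Each functional of class $c$ is evaluation at the end of its chain plus a functional of norm at most $2^{-D_c}$ on the functions on that chain. Applying them one variable at a time, we see that the replacement changes the result by at most
\[
(1+2^{-D_c})^M-1\le2^{M-D_c}.
\]
This error is holomorphic in the later variables, and the bound is uniform in them. Their functionals enlarge it by a factor of at most $G_c^M$. Each of the six steps thus contributes at most $2^{M-D}$, which proves \eqref{err}.

\subsection{From derivatives to permanents}

Each $\ell_p$ has the form $g\mapsto\sum_{b,m}c^{(p)}_{b,m}\,g^{(m)}(b)/m!$, with tame orders and tame bit size. Here $b=a_p$ if $p$ is an edge, and $b$ is a site of $p$ if $p$ is a vertex.

For any choice of one such point per particle, the discs $\mathbb D(b,\delta)$ are disjoint and their real points lie in $(0,1/M)$. So $F=|\Delta|^\beta\chi$ satisfies the hypotheses of Lemma \ref{lemneedle}, with a density bound $w$ that depends only on the homes and $\rho$. Set
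\[
\psi_p=\sum_{b,m}c^{(p)}_{b,m}\,\psi_{b,m}.
\]
The error of Lemma \ref{lemneedle} is multiplied by at most $\prod_p\sum_{b,m}|c^{(p)}_{b,m}|$, whose logarithm is tame. By \eqref{monodromy} and \eqref{err}, tame choices of the precisions therefore give
\begin{equation}\label{final}
\Big|I\Big(\prod_p\psi_p\Big)-K\,\Sol(\mathcal C)\Big|\le\frac{|K|}{10\,s^{k}}.
\end{equation}

Repeat the construction with the same homes, but with every $C_e$ replaced by $\{(0,0)\}$. This system has exactly one solution. Call its polynomials $\psi_p^0$. Since $\Sol(\mathcal C)\le s^k$, estimate \eqref{final} gives
\[
\Big|\frac{I(\prod_p\psi_p)}{I(\prod_p\psi^0_p)}-\Sol(\mathcal C)\Big|\le\frac{1+s^k}{9s^k}<\frac12 .
\]
The normalization $I(1)$ cancels in this ratio, so the ratio is computed in tame time from values of $\Perm_\beta$. Rounding its real part gives $\Sol(\mathcal C)$. This proves Proposition \ref{propmono}. \eop

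\section{Symmetric function duality for integer $\beta$}\label{dual}

For integer $\beta$ the constant $K$ vanishes, and matrices of bounded size are easy by Theorem \ref{thmN}. The hardness must therefore come from large matrices. We reach it by continuing in $N$ to a negative value.

Let $\gamma=1$ from now on. For polynomials $\phi=(\phi_1,\dots,\phi_m)$ whose degrees sum to at most $d$, put
\begin{equation}
Q_\theta(X,\alpha)=\prod_{i,j=1}^d\big(\alpha+j+\theta(2X-i-1)\big)
\end{equation}
in the Jacobi case, and $Q_\theta=1$ in the other two. In the Gaussian case $\alpha$ is ignored.

\begin{lemma}\label{lemdual}
There is a rational function $R_\theta(\phi;X,\alpha)$, multilinear in $\phi$, with the following properties.
\begin{enumerate}
\item $Q_\theta R_\theta$ is a polynomial in $(X,\alpha)$ of degree at most $d^2+d+m$.
\item $R_\theta(\phi;N,\alpha)=\langle\prod_i\Tr\phi_i\rangle$ for all integers $N\ge1$ and all $\alpha>0$ with $Q_\theta(N,\alpha)\ne0$.
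\item With $c_\theta=\sqrt{-\theta}$, $-\theta$ and $1$ in the Gaussian, Laguerre and Jacobi cases respectively,
\begin{equation}\label{duality}
\boxed{R_\theta(\phi;X,\alpha)=(-\theta)^{-m}\,R_{1/\theta}\Big(\phi(c_\theta\,\cdot)\,;\,-\theta X,\ 1+\frac{1-\alpha}{\theta}\Big)}
\end{equation}
\end{enumerate}
\end{lemma}

This is the duality of \cite{DE06,DP} together with a bound on the degrees. Appendix \ref{AppD} gives a proof.

\begin{Example}
In the Gaussian case $R_\theta(x^2;X)=X+\theta X(X-1)$. For $\beta=6$ and $X=-M/3$ this equals $M+M(M-1)/3$. That is the value of $\langle\Tr x^2\rangle$ for $M$ eigenvalues at $\beta=2/3$, where the monodromy is $e^{4\pi\i/3}\ne1$.
\end{Example}

\noindent{\bf End of the proof of Theorem \ref{thmM}(c).} Let $\beta$ be a positive integer other than $1,2,4$. Then $4/\beta$ is not an integer. Fix a rational $\alpha'>0$ outside the discrete group $\mathbb Z+\theta^{-1}\mathbb Z$. Proposition \ref{propmono} applies to $\Perm_{4/\beta}$ with parameter $\alpha'$ and $N=M$. We compute each of its values in time $f(M)n^{O(1)}$ from values of $\Perm_\beta$ with at most $M$ rows.

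By \eqref{BM}, it suffices to find averages $\langle\prod_{i=1}^m\Tr\phi_i\rangle$ with $m\le M$ in that ensemble. The choice of $\alpha'$ gives $Q_{1/\theta}(M,\alpha')\ne0$. By Lemma \ref{lemdual}, applied with $1/\theta$ in place of $\theta$, such an average equals
\begin{equation}\label{target}
(-\theta)^m\,R_\theta\big(\phi(c_{1/\theta}\,\cdot);X_0,\alpha_0\big),\qquad X_0=-M/\theta,\quad\alpha_0=1+\theta(1-\alpha').
\end{equation}
In the Jacobi case $Q_\theta(X_0,\alpha_0)=(-\theta)^{d^2}Q_{1/\theta}(M,\alpha')$. So $Q_\theta(X_0,\alpha_0)\ne0$ in all cases.

The function $(t,X,\alpha)\mapsto Q_\theta(X,\alpha)R_\theta(\phi(t\,\cdot);X,\alpha)$ is a polynomial of degree at most $d^2+d+m$ in each variable. Interpolate it on a grid where $t$ is an integer, $X=N\ge d+m$ is an integer, and $\alpha\in\{\theta,2\theta,\dots\}$. On this grid $Q_\theta>0$, so the values of $R_\theta$ are true averages at index $\beta$. Formula \eqref{BMinv} expresses them through $\Perm_\beta$ with at most $M$ rows and inputs of size $n^{O(1)}$.

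Evaluating the interpolating polynomial gives \eqref{target}. In the Gaussian case it is even in $t$, so no square root is needed.

Thus $\Sol(\mathcal C)$ is computed in tame time from values of $\Perm_\beta$ with $M\le5k/2$ and cavity parameters. Both lower bounds follow by Appendix \ref{AppA}. \eop

\medskip\noindent{\bf Proof of Corollary \ref{corlin}.} For $\beta=1,2,4$ the moment equals
\[
M!\,[t^M]\ \mathcal D_\beta\Big(\sum_{r\le M}\frac{(t\psi)^r}{r!}\Big)\Big/\mathcal D_\beta(1),
\]
which is found in polynomial time by interpolation. In the other direction,
\[
m!\prod_{i=1}^m\Tr\phi_i=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\Big(\Tr\sum_{i\in S}\phi_i\Big)^m .
\]
Together with \eqref{BM}, this reduces $\Perm_\beta$ to at most $(2M)^M$ moments of order at most $M$. \eop

\section{Conclusions}\label{concl}

For the classical weights and rational $\beta$, and assuming ETH, averaged permanents with polynomial entries are fixed-parameter tractable in the number of nontrivial rows exactly for $\beta=1,2,4$. They are fixed-parameter tractable in the matrix size exactly for integer $\beta$.

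Consequently, under ETH, no formula at another rational $\beta$ can write \eqref{avg} as a sum of $f(M)$ explicit terms that are each computable in polynomial time. The determinantal and Pfaffian formulas do just that. This applies also to $\beta=6,8,\dots$, where hyperdeterminant formulas exist.

Three questions remain. First, our lower bounds use general polynomials $\psi_i$, and we do not know whether the dichotomy holds for monomials. Second, for integer $\beta$ the reduction varies $\alpha$, so it does not decide the case of a single cavity shape such as $N_1=N_2$. Third, a factor $\log M$ separates the exponents in parts (a) and (c) of Theorem \ref{thmM}. It is inherited from a known open problem about sparse constraint systems \cite{KMPS}.

\appendix

\section{Parameterized complexity}\label{AppA}

A \emph{parameterized reduction} solves a problem with parameter $k$ and input size $n$ in time $f(k)n^{O(1)}$, with the help of values of a second problem whose parameter is bounded by a computable function of $k$. ETH \cite{IP} asserts that, for some $\varepsilon>0$, satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $O(2^{\varepsilon m})$. We use two results.
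\begin{itemize}
\item Counting the $k$-cliques of a graph is $\#W[1]$-complete in the parameter $k$ \cite{FG}.
\item Under ETH, no algorithm decides in time $f(k)s^{o(k/\log k)}$, with $f$ computable, whether a constraint system on a bipartite $3$-regular graph with $k$ vertices and alphabet size $s$ has a solution. This is due to Marx \cite{marx}; see Theorems 1.4 and 1.5 of \cite{KMPS}.
\end{itemize}

Counting cliques reduces to our constraint systems in a standard way. Let $\Sigma$ be the vertex set of the given graph. Take a variable $(i,j)$ for each ordered pair of distinct $i,j\le k$. For each $i$, join the variables $(i,j)$ along a path by equality constraints. Join $(i,j)$ to $(j,i)$ by the adjacency relation. All degrees are at most $3$, and the number of solutions is $k!$ times the number of $k$-cliques.

Now suppose that $\Sol(\mathcal C)$ can be computed in tame time from values of some problem with parameter $M\le5k/2$. By the first result, that problem is $\#W[1]$-hard. The queries have tame size, so an algorithm of cost $f(M)n^{o(M/\log M)}$ for it would compute $\Sol(\mathcal C)$ in time $\tilde f(k)s^{o(k/\log k)}$. By the second result, this contradicts ETH.

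\section{Analytic continuation along a chain of discs}\label{AppB}

We prove Lemma \ref{lemchain}. The method is Weierstrass re-expansion with decreasing truncation orders, as analysed by Henrici \cite{henrici}; see also \cite{trefethen}.

Assume $\|g\|\le1$ and put $n_t=3^{J-t}(D+2)$. Let $h_0$ be the Taylor polynomial of $g_0$ at $z_0$ of degree less than $n_0$. Let $h_{t+1}$ be the Taylor polynomial of $h_t$ at $z_{t+1}$ of degree less than $n_{t+1}$. Define $\ell(g)=h_J(z_J)$. Its coefficients are obtained by multiplying $J$ matrices of size at most $n_0$, with entries $\binom mj(z_{t+1}-z_t)^{m-j}$. This takes the stated time.

Let $\varepsilon_t$ be the supremum of $|h_t-g_t|$ on $\mathbb D(z_t,r_t/2)$. Cauchy's estimate gives $\varepsilon_0\le2\cdot2^{-n_0}$.

Since $\mathbb D(z_{t+1},r_t/4)\subset\mathbb D(z_t,r_t/2)$, the $m$th Taylor coefficient of $h_t-g_{t+1}$ at $z_{t+1}$ has modulus at most $\varepsilon_t(4/r_t)^m$. On $\mathbb D(z_{t+1},r_{t+1}/2)$ we have $|z-z_{t+1}|\le r_t$. Summing over $m<n_{t+1}$ and adding the Taylor remainder of $g_{t+1}$ gives
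\[
\varepsilon_{t+1}\le\tfrac13\,4^{n_{t+1}}\varepsilon_t+2\cdot2^{-n_{t+1}}.
\]
As $n_t=3n_{t+1}$, induction yields $\varepsilon_t\le3\cdot2^{-n_t}$. In particular $\varepsilon_J\le2^{-D}$. \eop

\section{Polynomials that extract Taylor coefficients}\label{AppC}

We prove Lemma \ref{lemneedle}. Put $\eta=1/\lceil8^{M+1}/\delta\rceil$ and $n_\eta=\eta^{-2}$, and let $L>m_*$ be an integer to be chosen later. For $b\in\mathcal B$ write $t=x-b$, so that $|t|\le2$ on $[-1,1]$. The polynomial
\[
h(t)=\frac1{n_\eta}\sum_{j<n_\eta}\Big(1-\frac{t^2}4\Big)^j
\]
satisfies $0\le h\le1$ and $t^2h\le4\eta^2$ for $|t|\le2$. It also satisfies $h\ge1/2$ for $|t|\le\eta$.

Let $d\mu=h^Ld\nu$, and let $\xi$ be the polynomial of degree less than $L$ with $\int\xi\,t^j\,d\mu=\delta_{jm}$ for $0\le j<L$. It solves a positive definite rational linear system. Define
\[
\psi_{b,m}=\xi h^L .
\]

\medskip\noindent{\bf Bounds in one variable.} Every coefficient of a polynomial of degree less than $L$ has modulus at most $4^L$ times its norm in $L^2[-1,1]$. This follows by expanding in Legendre polynomials: the $j$th has squared norm $1/(j+\frac12)$ and coefficients of modulus at most $(1+\sqrt2)^j$. Rescaling to $[-\eta,\eta]$, where $\mu$ has density at least $2^{-L}w$, we get
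\[
\|\xi\|_{L^2(\mu)}^2=[t^m]\,\xi\le4^L\eta^{-m-1/2}\,(2^L/w)^{1/2}\,\|\xi\|_{L^2(\mu)}.
\]
Hence $\|\xi\|_{L^2(\mu)}\le Y:=8^L\eta^{-m_*-1}w^{-1/2}$.

Put $u=2|t|/\delta$, so that $u^2h\le(4\eta/\delta)^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{onevar}
\int|\psi_{b,m}|\,d\nu\le Y,\qquad\int|\psi_{b,m}|\,u^L\,d\nu\le Y\,(4\eta/\delta)^L\le Y\,2^{-L}8^{-ML}.
\end{equation}

\medskip\noindent{\bf The bound in $M$ variables.} Let $F_L$ be the Taylor polynomial of $F$ at $(b_1,\dots,b_M)$, of degree less than $L$ in each variable. Its integral against $\prod_i\psi_{b_i,m_i}\,d\nu$ is exactly the required Taylor coefficient. With $u_i=2|x_i-b_i|/\delta$ and $C_M=2^{\beta M^2}+2^M$, we claim that on $[-1,1]^M$
\begin{equation}\label{rem}
|F-F_L|\le C_M\sum_iu_i^L\prod_{j\ne i}(1+u_j^L).
\end{equation}
If all $u_i<1$, Cauchy's estimates bound the Taylor remainder by $2^M\sum_iu_i^L$. If some $u_i\ge1$, use $|F|\le2^{\beta M^2}$ and $|F_L|\le2^M\prod_j\max(1,u_j)^L$. This proves \eqref{rem}.

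By \eqref{onevar} and \eqref{rem}, the error in the lemma is at most
\[
C_M\,M\,(2Y)^M\,2^{-L}8^{-ML}=C_M\,M\,\big(2\eta^{-m_*-1}w^{-1/2}\big)^M\,2^{-L}.
\]
This is below $2^{-D}$ for an $L$ that is polynomial in the quantities listed in the lemma. The degree of $\psi_{b,m}$ is at most $(2n_\eta+1)L$, so the construction takes the stated time. \eop

\section{Jack polynomials and the duality $\beta\leftrightarrow4/\beta$}\label{AppD}

We prove Lemma \ref{lemdual}. Regard $\Tr\phi$ as a linear combination of the power sums $p_r$, with $p_0=X$.

\medskip\noindent{\bf Jacobi and Laguerre weights.} Let $P_\mu$ be the Jack polynomial of parameter $1/\theta$ \cite{macdonald}, and let $\epsilon_X$ be the specialization $p_r\mapsto X$. Put
\[
[x]_\mu^\theta=\prod_{(i,j)\in\mu}\big(x+j-1-\theta(i-1)\big),\qquad v=\alpha+\theta(X-1),\qquad w=\alpha+1+2\theta(X-1).
\]
Define a linear functional on symmetric functions by
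\begin{equation}\label{kad}
\mathcal L_{\theta,X,\alpha}(P_\mu)=\epsilon_X(P_\mu)\,\frac{[v]^\theta_\mu}{[w]^\theta_\mu}\quad\mbox{(Jacobi)},\qquad
\mathcal L_{\theta,X,\alpha}(P_\mu)=\epsilon_X(P_\mu)\,[v]^\theta_\mu\quad\mbox{(Laguerre)}.
\end{equation}
Kadell's integral \cite{kadell} and its Laguerre limit say that \eqref{kad} equals $\langle P_\mu\rangle$ when $X=N$ and $\mu$ has at most $N$ parts. If $\mu$ has more parts, both vanish, provided that the denominator does not.

In the Jacobi case $[w]^\theta_\mu$ divides $Q_\theta$ for $|\mu|\le d$. Also, $\epsilon_X(P_\mu)$ has degree at most $|\mu|$. So $R_\theta=\mathcal L_{\theta,X,\alpha}(\prod_i\Tr\phi_i)$ has properties 1 and 2.

For property 3, let $\iota$ be the automorphism $p_r\mapsto-p_r/\theta$, $r\ge1$. By \cite[VI.10]{macdonald}, $\iota P_\mu$ is a multiple of the Jack polynomial of parameter $\theta$ indexed by the conjugate partition $\mu'$. Put $X'=-\theta X$ and $\alpha'=1+(1-\alpha)/\theta$. The quantities $v,w$ attached to $(1/\theta,X',\alpha')$ are $-v/\theta$ and $-w/\theta$. Moreover,
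\[
\epsilon_{X'}\circ\iota=\epsilon_X,\qquad[x]^\theta_\mu=(-\theta)^{|\mu|}\,[-x/\theta]^{1/\theta}_{\mu'}.
\]
Hence $\mathcal L_{\theta,X,\alpha}(P_\mu)=c_\theta^{|\mu|}\,\mathcal L_{1/\theta,X',\alpha'}(\iota P_\mu)$. Since $X=-X'/\theta$, the constant term of each trace is rescaled by the same factor $-1/\theta$ as its other terms. This gives \eqref{duality}.

\medskip\noindent{\bf Gaussian weight.} For a polynomial $h$ in $p_1,p_2,\dots$ and $j\ge0$, integration by parts gives
\begin{equation}\label{loop}
\langle p_{j+1}h\rangle=\Big\langle\theta\sum_{a+b=j-1}p_ap_b\,h+(1-\theta)\,j\,p_{j-1}h+\sum_{r\ge1}r\,p_{j+r-1}\frac{\partial h}{\partial p_r}\Big\rangle,
\end{equation}
where $a,b\ge0$ and $p_0=N$. This recursion lowers the degree by two and introduces at most two factors $N$. It therefore determines every average as a polynomial in $N$, which gives properties 1 and 2.

The substitution $p_r\mapsto-c_\theta^r\,p_r/\theta$ for all $r\ge0$, with $c_\theta^2=-\theta$, turns \eqref{loop} for $\theta$ into $c_\theta^{j-1}$ times \eqref{loop} for $1/\theta$. The solution with $\langle1\rangle=1$ is unique, so \eqref{duality} follows. \eop

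\end{document}
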